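# When Can All g-Identifiable Causal Effects Be Estimated Efficiently? A Sharp Condition for Positive Hölder c-Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized identification (g-identification) decides whether a collection of observational and experimental distributions determines a causal effect. With continuous variables, existing estimators of such effects assume that nuisance functions can be learned quickly. We determine how much smoothness is actually needed.

Fix any causal graph with hidden confounding and any collection of uniformly randomized experiments of equal size, each recording all variables. Assume that the c-factors are Hölder smooth and bounded away from zero. In the model defined by the c-factor identities, all g-identifiable effects admit uniformly efficient root-$n$ estimators if and only if $s_S+s_T>d(S,T)/2$ for every two disjoint, mutually unconfounded, identifiable c-connected sets $S,T$. Here $s_S$ is the smoothness of the c-factor of $S$, and $d(S,T)$ is the number of continuous arguments that the two c-factors share. The estimator does not need to know the smoothness.

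Sufficiency applies to all structural causal models in this class. Necessity is proved within structural causal models when two single variables witness the violation, as in every graph without hidden confounding. We also give a graphical criterion under which a prescribed effect is not root-$n$ estimable.

## 1 Introduction

Causal conclusions often rest on several studies, none of which performs the intervention of interest. Lee et al. [2019] and Kivva et al. [2022] characterized when such studies determine an effect. Jung et al. [2023] then constructed a multiply robust estimator for every g-identifiable effect. It converges at rate $n^{-1/2}$ when its nuisances converge at rate $n^{-1/4}$, and it requires a specified set of variables to be discrete.

An $s$-smooth function of $d$ coordinates can be learned at rate $n^{-1/4}$ only if $s\ge d/2$ [Stone, 1982]. It is therefore natural to ask which requirements belong to the problem and which belong to the estimator. Two examples show that the difference can be large.

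**Example 1.** Consider the training-program setting of Jung et al. [2023], with edges $W\to X\to Z\to Y$, $W\leftrightarrow Z$, $W\leftrightarrow Y$ and $X\leftrightarrow Y$. We have an observational study and an experiment on $Z$. Let $X$ be binary, let $W$ and $Z$ be continuous with dimensions $d_W$ and $d_Z$, and let all c-factors be positive and $s$-smooth. We will show that the effect of $X$ on $Y$ can be estimated efficiently when $s>\max(d_W,d_Z)/4$. When $s<\max(d_W,d_Z)/4$, it cannot be estimated at rate $n^{-1/2}$. ∎

**Example 2.** Let $X$ be binary, with $X\to Y$ and with $r$ back-door paths $X\leftarrow M_j\leftarrow W_j\to Y$ through continuous scalars. The data are observational. Every adjustment set has dimension at least $r$, so the smoothness conditions for generic covariate adjustment grow linearly in $r$. We will show that, under positivity, $s>1/4$ suffices for efficiency for every fixed $r$. ∎

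Sharp conditions are known for particular functionals. The threshold $s=d/4$ for integral functionals of a density goes back to Bickel and Ritov [1988] and Birgé and Massart [1995]. For a single back-door adjustment, the threshold is reached when the smoothness of the propensity and that of the outcome regression sum to $d/2$ [Robins et al., 2008, 2009, 2017, Liu et al., 2017].

For general graphs, the estimators we know of are first order and assume nuisance rates [Jung et al., 2021, 2023, Bhattacharya et al., 2022]. The same is true of recent work on the napkin graph [Guo et al., 2025]. Wei [2026] gives efficient estimators in finite-state nested Markov models. Nabi et al. [2026] derive the tangent space under one Verma constraint and leave the case of several constraints open. These works do not determine the smoothness required in a general graph.

Under the regularity conditions of Assumption 1, our contributions are as follows:

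1. For every graph and every collection of experiments, we give a pairwise smoothness condition under which every g-identifiable effect has a uniformly efficient estimator. The estimator needs no knowledge of the smoothness (Theorem 1).
2. We prove that the condition is necessary in the c-factor model, including the case of equality. If it fails, some g-identifiable effect has no uniformly efficient estimator (Theorem 2).
3. For a prescribed effect, we give a graphical criterion that forces a polynomially slower rate within structural causal models (Theorem 3).

### 1.1 Preliminaries

Each variable $v\in V$ either has domain $[0,1]^{d_v}$ with $d_v\ge1$, or has a finite domain with at least two values, in which case $d_v=0$. Densities, integrals and inner products refer to the uniform probability measure. We regard all functions as functions of $x=(x_v)_{v\in V}$, and $E_v$ integrates out $x_v$.

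The Hölder norm $\|\cdot\|_{C^s}$ is taken in the continuous coordinates, uniformly in the discrete ones, and satisfies $\|1\|_{C^s}=1$. The letter $C$ denotes constants that do not depend on $n$. We write $\lessapprox$ for an inequality up to a factor $C(\log n)^C$.

**Graphs.** Let $G$ be an acyclic directed mixed graph on $V$, and let $A\subseteq V$. We write $pa(A)$ for $A$ together with its parents. The *sinks* $\mathrm{sk}(A)$ are the members of $A$ with no child in $A$. The c-components of $A$ are the components of the induced subgraph $G(A)$ under bidirected edges. A nonempty set with one c-component is *c-connected*. Two c-connected sets are *separated* if they are disjoint and no bidirected edge joins them. The *overlap* of two sets is
$$d(S,T):=\sum_{v\in pa(S)\cap pa(T)}d_v .$$

**c-factors.** A *c-factor system* is a family of bounded functions $(Q[A])_{A\subseteq V}$ such that:

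- (Q1) $Q[\emptyset]=1$, and $Q[A]$ depends only on $x_{pa(A)}$.
- (Q2) $Q[A]$ is the product of $Q[S]$ over the c-components $S$ of $A$.
- (Q3) $E_vQ[A]=Q[A\setminus v]$ for every $v\in\mathrm{sk}(A)$.

Consider a structural causal model (SCM) with independent latent variables $U$ on the bidirected edges and conditional densities $f_v$. It generates the system $Q[A]=\mathbb E_U\prod_{v\in A}f_v$, where $Q[A]$ is the density of $x_A$ under $do(x_{V\setminus A})$ [Tian and Pearl, 2002]. Conditions (Q1)–(Q3) are the multi-experiment form of the recursive factorization that defines nested Markov models [Evans and Richardson, 2019, Richardson et al., 2023].

**Experiments.** Experiment $i\in[m]$ randomizes $Z_i\subseteq V$ uniformly, and $Z_i=\emptyset$ denotes an observational study. It yields $n$ independent observations with density $p_i=Q[V\setminus Z_i]$. The samples are mutually independent, and $\mathbb P_{n,i}$ denotes the average over sample $i$.

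**g-identification.** Let $\mathcal I$ be the smallest family with two properties. It contains the c-components of every $V\setminus Z_i$. It also contains the c-components of $T\setminus v$ whenever $T\in\mathcal I$ and $v\in\mathrm{sk}(T)$. Call $A$ *identified* if all its c-components lie in $\mathcal I$. Deleting a sink preserves this property.

Let $D$ be the set of ancestors of $Y$ in $G(V\setminus X)$. The distribution $P(y\mid do(x))$ is g-identifiable exactly when $D$ is identified. This is the success condition of the complete algorithm [Lee et al., 2019, Kivva et al., 2022], in the form of Algorithm 1 of Jung et al. [2023].

### 1.2 Problem Statement

A *g-identifiable effect* is a functional
$$\psi(Q):=\int g(x,y)\,P(y\mid do(x))\,dx\,dy=\langle g,Q[D]\rangle ,$$
where $g$ is known and bounded and $D$ is identified. This covers interventional probabilities, means and contrasts for discrete treatments. It also covers averages over a bounded policy density for continuous treatments. Every $\langle g,Q[A]\rangle$ with $A$ identified is such an effect: take $Y=A$ and $X=V\setminus A$.

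**Assumption 1 (Regularity).** *Fix $B>1$ and $\mathbf s=(s_v)_{v\in V}$ with all $s_v>0$, and put $s_A:=\min_{v\in A}s_v$. The true system belongs to the model $\mathcal Q(\mathbf s,B)$ of systems with $\min Q[A]>1/B$ and $\|Q[A]\|_{C^{s_A}}<B$ for all nonempty $A$.*

An SCM satisfies this for some $B$ if each $f_v$ is $s_v$-smooth and bounded away from zero, uniformly in the latent variables.

**Definition 1 (Uniform efficiency).** Let $(\phi_{Q,i})_{i\in[m]}$ be the efficient influence function of $\psi$, given in Lemma 3. An estimator $\hat\psi$ is *uniformly efficient* on a subset of the model if
$$\hat\psi-\psi(Q)=\sum_{i=1}^m\mathbb P_{n,i}\,\phi_{Q,i}+o_P(n^{-1/2})$$
uniformly over $Q$ in that subset.

We ask when every g-identifiable effect has such an estimator. The answer is the condition
$$s_S+s_T>\tfrac12\,d(S,T)\qquad\text{for all separated }S,T\in\mathcal I. \tag{$\star$}$$
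All proofs are in Appendix A.

## 2 Expressing Causal Effects as Polynomials in Free Coordinates

Identification formulas contain nested ratios, and expanding a ratio multiplies a c-factor by itself. We instead use coordinates in which only separated sets are ever multiplied. They are an orthogonal-projection version, for general domains, of the finite-state parameterization of Evans and Richardson [2019].

For c-connected $S$, let $\mathcal H_S$ be the space of $f\in L^2$ that depend only on $x_{pa(S)}$ and satisfy $E_vf=0$ for all $v\in\mathrm{sk}(S)$. The orthogonal projection onto it is
$$\Pi_S:=\prod_{v\in\mathrm{sk}(S)}(I-E_v)\prod_{v\notin pa(S)}E_v .$$

**Lemma 1 (Coordinates).** *The map $Q\mapsto(\eta_S:=\Pi_SQ[S])_S$ is a bijection between c-factor systems and families of bounded $\eta_S\in\mathcal H_S$, indexed by the c-connected sets. Moreover, $Q[A]=F_A(\eta)$ for a polynomial $F_A$ with integer coefficients. Each monomial has the form $\prod_{S\in\mathcal F}\eta_S$, where $\mathcal F$ consists of pairwise separated subsets of $A$. If $A$ is identified, then $\mathcal F\subseteq\mathcal I$.*

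The data and the g-identifiable effects therefore depend only on $\eta=(\eta_S)_{S\in\mathcal I}\in\mathcal H:=\bigoplus_{S\in\mathcal I}\mathcal H_S$. Write $F_i:=F_{V\setminus Z_i}$ and $F:=(F_i)_{i\in[m]}$. Let $\mathcal U_B$ be the set of bounded $\eta\in\mathcal H$ for which every $F_i(\eta)$ takes values in $[1/(2B),2B]$.

**Lemma 2 (Inversion).** *There is an explicit map $\Theta$, from tuples of bounded functions that are bounded below by a positive constant into $\mathcal H$, such that $\Theta(F(\eta))=\eta$ on $\mathcal U_B$. On tuples with values in $[1/(2B),2B]$, it is bounded and Lipschitz in the supremum norm. For $\eta\in\mathcal U_B$, the derivative $L_\eta:=\Theta'(F(\eta))$ has norm at most $C$ on both $L^2$ and $L^\infty$, and $L_\eta F'(\eta)=I$ on $\mathcal H$.*

**Lemma 3 (Efficient influence function).** *For $\eta\in\mathcal U_B$ and $p_i=F_i(\eta)$, the operator $\mathsf I_\eta:=\sum_iF_i'(\eta)^*p_i^{-1}F_i'(\eta)$ is invertible on $\mathcal H$. Define*
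$$\phi_{\eta,i}:=p_i^{-1}F_i'(\eta)\,\mathsf I_\eta^{-1}F_D'(\eta)^*g .$$
*Then $\langle\phi_{\eta,i},p_i\rangle=0$ and*
$$\sum_i\langle\phi_{\eta,i},F_i'(\eta)h\rangle=\langle g,F_D'(\eta)h\rangle\qquad\text{for all }h\in\mathcal H. \tag{1}$$
*The linear map from the gradient $F_D'(\eta)^*g$ to $\phi_\eta$ has norm at most $C$, and $\|\phi_\eta-\phi_{\eta'}\|_2\le C\|\eta-\eta'\|_\infty$ on $\mathcal U_B$. If $\eta$ comes from $Q\in\mathcal Q(\mathbf s,B)$, then $\phi_Q:=\phi_\eta$ is the efficient influence function of $\psi$ in that model.*

For finite domains and one observational sample, this corresponds to the Gram projection of Wei [2026].

**Example 3 (Condition ($\star$) for Example 1).** Here $\mathcal I$ consists of $V$, $\{W,X,Y\}$, $\{W,Z\}$, $\{W,Y\}$ and the four singletons. The set $\{X\}$ is separated from $\{W\}$, $\{Z\}$ and $\{W,Z\}$, with overlaps $d_W$, $0$ and $d_W$. The only other separated pair is $\{Z\},\{Y\}$, with overlap $d_Z$. So ($\star$) reads $s_X+\min(s_W,s_Z)>d_W/2$ and $s_Z+s_Y>d_Z/2$. ∎

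**Example 4 (Condition ($\star$) for Example 2).** Here $\mathcal I$ consists of the singletons, and the largest overlap is $1$. With common smoothness $s$, condition ($\star$) is $s>1/4$. ∎

## 3 Estimating g-Identifiable Causal Effects Efficiently

We expand around a crude pilot $\hat\eta$ and estimate $\delta:=\eta-\hat\eta$ almost without bias. The estimate of $\delta$ need not be accurate as a function. We only control the variance of its linear functionals, through the seminorm
$$\nu(\xi):=\sup_{\|f\|_2\le1}\big(\operatorname{Var}\langle f,\xi\rangle\big)^{1/2}.$$
For tuples, $\nu$ and $\|\cdot\|_\infty$ denote maxima over components.

Fix an integer $\ell\ge2$. Call $\mathbf s$ *$\ell$-admissible* if $\mathbf s\in[1/\ell,\ell]^V$ and
$$d(S,T)\le2(1-1/\ell)(s_S+s_T)\qquad\text{for all separated }S,T\in\mathcal I. \tag{2}$$
Let $\mathcal Q_\ell$ be the union of $\mathcal Q(\mathbf s,\ell)$ over all $\ell$-admissible $\mathbf s$. These classes increase with $\ell$, and every model satisfying ($\star$) lies in one of them. Constants in this section may depend on $\ell$. Put
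$$\epsilon=\frac1{8\ell},\qquad\alpha=\frac{\epsilon}{\ell|V|+\sum_vd_v},\qquad\kappa=\frac\alpha\ell,\qquad j_0=\lfloor\alpha\log_2n\rfloor,\qquad J=\lceil\ell\log_2n\rceil .$$

Let $K_j$ project each continuous scalar coordinate orthogonally onto piecewise polynomials of degree at most $\ell$ on dyadic intervals of length $2^{-j}$. Set $\Delta_0=K_0$ and $\Delta_j=K_j-K_{j-1}$. We use the standard bounds $\|K_jf\|_\infty\le C\|f\|_\infty$ and $\|f-K_jf\|_\infty\le C2^{-js}\|f\|_{C^s}$ for $s\le\ell$.

**Definition 2 (Truncated product).** For a pairwise separated family $\mathcal F$, let $\mathcal J_{\mathcal F}$ be the set of $\mathbf j\in\{0,\dots,J\}^{\mathcal F}$ such that every nonempty $\mathcal F'\subseteq\mathcal F$ satisfies
$$\sum_{\{S,T\}\subseteq\mathcal F'}d(S,T)\min(j_S,j_T)\le(1-2\epsilon)(|\mathcal F'|-1)\log_2n . \tag{3}$$
The sum is over unordered pairs of distinct sets. Define
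$$\bigodot_{S\in\mathcal F}\xi_S:=\sum_{\mathbf j\in\mathcal J_{\mathcal F}}\ \prod_{S\in\mathcal F}\Delta_{j_S}\xi_S .$$

Discarding combinations of high resolutions is an idea of Robins et al. [2008, 2017]. Estimating different factors on different subsamples follows Newey and Robins [2018]. The next lemma shows that, for any number of factors, conditions on pairs suffice.

**Lemma 4 (Multiplication).** *Let $\mathbf s$ be $\ell$-admissible, and let $\mathcal F\subseteq\mathcal I$ be pairwise separated with $|\mathcal F|\ge2$. For $S\in\mathcal F$, let $\delta_S$ be a function of $x_{pa(S)}$ with*
$$\|\delta_S\|_\infty\le Cn^{-\kappa},\qquad\|\delta_S-K_j\delta_S\|_\infty\le Cn^{\alpha\ell}2^{-js_S}\quad(j\ge0). \tag{4}$$
*Let the $\xi_S$ be independent bounded random functions of $x_{pa(S)}$ with $\|\mathbb E\xi_S-\delta_S\|_\infty\le b\le Cn^{-\kappa}$ and $\nu(\xi_S)\le Cn^{-1/2}$. Then*
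$$\Big\|\mathbb E\bigodot_S\xi_S-\prod_S\delta_S\Big\|_\infty\lessapprox n^{-\kappa}b+n^{-1/2-\kappa},\qquad\nu\Big(\bigodot_S\xi_S\Big)\lessapprox n^{-1/2-\kappa}.$$

For identified $A$, Lemma 1 gives the exact expansion
$$F_A(\hat\eta+\delta)=F_A(\hat\eta)+F_A'(\hat\eta)\delta+R_A(\delta),\qquad R_A(\delta)=\sum_{|\mathcal F|\ge2}w_{A,\mathcal F}\prod_{S\in\mathcal F}\delta_S . \tag{5}$$
Each $\mathcal F\subseteq\mathcal I$ is pairwise separated, and each weight $w_{A,\mathcal F}$ is a polynomial in $\hat\eta$. Given $|V|$ independent copies of a random element $\xi$ of $\mathcal H$, define $\tilde R_A[\xi]$ by replacing each product in $R_A$ with a truncated product whose factors come from different copies. We write $R_i$ and $\tilde R_i$ when $A=V\setminus Z_i$.

**Definition 3 (Higher-order gID estimator).**

1. From the first $\lceil\sqrt n\rceil$ observations of each sample, form a histogram with cell side $2^{-j_0}$. Apply $\Theta$ to obtain $\hat\eta$. Output $0$ if a histogram vanishes somewhere or if $\hat\eta\notin\mathcal U_\ell$.
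2. On a block of the remaining data, with equally many observations from each sample, set $\xi^0=0$ and
$$\xi^{t+1}:=L_{\hat\eta}\Big(\tilde p_i-F_i(\hat\eta)-\tilde R_i[\xi^t]\Big)_{i\in[m]} . \tag{6}$$
Here $\tilde p_i$ is $K_J$ applied to the block's empirical measure from sample $i$. The copies of $\xi^t$ are computed recursively on $|V|$ disjoint sub-blocks of equal size.
3. Let $t^*=\lceil1/(2\kappa)\rceil$, and compute $\tilde R_A:=\tilde R_A[\xi^{t^*}]$ from the remaining data. With $\mathbb P'_{n,i}$ denoting the average over the remaining observations of sample $i$, output
$$\hat\psi_\ell:=\langle g,F_D(\hat\eta)+\tilde R_D\rangle+\sum_i\Big(\mathbb P'_{n,i}\,\phi_{\hat\eta,i}-\langle\phi_{\hat\eta,i},\tilde R_i\rangle\Big).$$

Iteration (6) takes the place of the divisions in an identification formula. Each step shrinks the bias and keeps $\nu$ of order $n^{-1/2}$.

**Proposition 1 (Analysis of the iteration).** *Uniformly over $\mathcal Q_\ell$, with probability tending to one, the pilot is accepted and $\delta=\eta-\hat\eta$ satisfies (4). Conditionally on such a pilot, $\nu(\xi^{t^*})\le Cn^{-1/2}$, and for every identified $A$,*
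$$\|\mathbb E\xi^{t^*}-\delta\|_\infty+\|\mathbb E\tilde R_A-R_A(\delta)\|_\infty+\nu(\tilde R_A)\lessapprox n^{-1/2-\kappa}.$$

**Theorem 1 (Sufficiency and adaptivity).** *For every graph, every collection of experiments as in Section 1.1, and every g-identifiable effect, $\hat\psi_\ell$ is uniformly efficient on $\mathcal Q_\ell$. Moreover, there is a deterministic sequence $\ell_n\to\infty$ such that $\hat\psi_{\ell_n}$ is uniformly efficient on every model $\mathcal Q(\mathbf s,B)$ satisfying ($\star$).*

This is a form of multiple robustness. A smooth c-factor can compensate for a rough one, and the analyst need not know which is which. The same construction estimates dose-response functions at the usual regression rate.

**Corollary 1 (Continuous treatments).** *Suppose that Assumption 1 and ($\star$) hold and that $P(y\mid do(x))$ is g-identifiable. Let $g_0$ be bounded, and let $d_X=\sum_{v\in X}d_v$. If $s_D$ is known, then $\mathbb E[g_0(Y)\mid do(x)]$ can be estimated at each $x$ with error $O_P(n^{-s_D/(2s_D+d_X)})$.*

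## 4 Limits of Estimating g-Identifiable Causal Effects

Let $\mathcal Q^{\mathrm{SCM}}(\mathbf s,B)$ be the set of members of $\mathcal Q(\mathbf s,B)$ that are generated by an SCM on $G$.

**Theorem 2 (Necessity).** *Suppose that $S,T\in\mathcal I$ are separated and $s_S+s_T\le d(S,T)/2$. Then there is a bounded $g$ such that, for every $B>1$, at least one of the g-identifiable effects*
$$\langle g,Q[S]\rangle,\qquad\langle g,Q[T]\rangle,\qquad\langle g,Q[S\cup T]\rangle$$
*has no uniformly efficient estimator on $\mathcal Q(\mathbf s,B)$. If $s_S+s_T\le d(u,v)/2$ for some $u\in S$ and $v\in T$, the same holds on $\mathcal Q^{\mathrm{SCM}}(\mathbf s,B)$.*

Theorems 1 and 2 together give the main result.

**Corollary 2 (Sharp condition).** *All g-identifiable effects have uniformly efficient estimators on $\mathcal Q(\mathbf s,B)$ if and only if ($\star$) holds. With common smoothness $s$, the condition is $s>\omega/4$. Here $\omega$ is the largest overlap of two separated members of $\mathcal I$, or $0$ if there is no such pair.*

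We next consider a prescribed effect. Two mechanisms that depend roughly on a shared input can imitate a hidden confounder, an idea that goes back to Robins and Ritov [1997]. The following theorem quantifies this for any graph and any collection of experiments.

**Theorem 3 (Loss of the root-$n$ rate).** *Suppose that $P(y\mid do(x))$ is g-identifiable in $G$, but not after an edge $u\leftrightarrow v$ is added. Let $d=d(u,v)$, and suppose that $\beta:=s_u+s_v<d/2$. Then there is a bounded $g$ such that, for every $B>1$ and some $c_1>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{Q\in\mathcal Q^{\mathrm{SCM}}(\mathbf s,B)}\Pr\nolimits_Q\Big(|\hat\psi-\psi(Q)|\ge c_1n^{-2\beta/(2\beta+d)}\Big)\ge\frac14 .$$
*If $Y$ is a single variable, one may take any $g=\pi(x)g_0(y)$, where $\pi$ is a bounded probability density and $g_0$ is bounded and not almost everywhere constant.*

**Example 5 (Application to Example 1).** By Example 3, $\omega=\max(d_W,d_Z)$. Adding $W\leftrightarrow X$ removes $\{Z\}$ from $\mathcal I$, and $d(W,X)=d_W$. Adding $Z\leftrightarrow Y$ makes $D=\{Z,Y\}$ a c-connected set outside $\mathcal I$, and $d(Z,Y)=d_Z$. Theorems 1 and 3 give the threshold stated in Example 1. ∎

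**Example 6 (Sequential back-door adjustment).** Take observational data on the complete DAG over $W_1,X_1,\dots,W_r,X_r,Y$, with binary treatments $X_j$. Then $\omega=d(X_r,Y)=\sum_jd_{W_j}$, and adding $X_r\leftrightarrow Y$ destroys identifiability of the joint treatment effect. With common smoothness $s$, this effect is efficiently estimable for $s>\omega/4$ and is not root-$n$ estimable for $s<\omega/4$. ∎

## 5 Conclusions

In positive Hölder c-factor models, one inequality for each separated pair in $\mathcal I$ decides whether all g-identifiable effects can be estimated efficiently (Corollary 2). For a fixed graph, the depth of the identification formula and the total dimension of its nuisances impose no further smoothness requirement. The proof combines free coordinates (Lemma 1), a truncated product (Lemma 4) and an iteration that removes the bias (Proposition 1). Appendix B describes what the results leave open.

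## References

- R. Bhattacharya, R. Nabi, and I. Shpitser. Semiparametric inference for causal effects in graphical models with hidden variables. *JMLR*, 2022.
- P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 1988.
- L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.
- R. Evans. Margins of discrete Bayesian networks. *Ann. Statist.*, 2018.
- R. Evans and T. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 2019.
- A. Guo, L. Liu, D. Benkeser, and R. Nabi. Causal inference with the napkin graph. arXiv:2512.19861, 2025.
- Y. Jung, J. Tian, and E. Bareinboim. Estimating identifiable causal effects through double machine learning. *AAAI*, 2021.
- Y. Jung, I. Díaz, J. Tian, and E. Bareinboim. Estimating causal effects identifiable from a combination of observations and experiments. *NeurIPS*, 2023.
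- Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.
- S. Lee, J. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.
- L. Liu, R. Mukherjee, W. Newey, and J. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, 2017.
- R. Nabi, A. Guo, and L. Liu. Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602, 2026.
- W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
- T. Richardson, R. Evans, J. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.*, 2023.
- J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.
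- J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.
- J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Statist.*, 2009.
- J. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen, and A. van der Vaart. Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.*, 2017.
- I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.
- H. Wei. Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939, 2026.

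# A Proofs

## A.1 Proof of Lemma 1

For a system $Q$ and a c-connected set $S$, expanding $\Pi_S$ and applying (Q3) gives
$$Q[S]=\eta_S-\sum_{\emptyset\ne N\subseteq\mathrm{sk}(S)}(-1)^{|N|}Q[S\setminus N]. \tag{A.1}$$
Together with (Q2), this determines $Q$ from $\eta$ by induction on the size of the set. The same induction gives the form of the monomials, because subsets of different c-components are separated. If $S\in\mathcal I$, then every $S\setminus N$ is identified. Hence only members of $\mathcal I$ occur when $A$ is identified.

Conversely, given $\eta$, define $Q$ by $Q[\emptyset]=1$, (Q2) and (A.1). Then (Q1) holds. We prove (Q3) by induction on size.

Let $S$ be c-connected and let $v\in\mathrm{sk}(S)$. Apply $E_v$ to (A.1). The term $\eta_S$ vanishes. For nonempty $N$ with $v\notin N$, the terms indexed by $N$ and $N\cup\{v\}$ cancel. Only $N=\{v\}$ remains, and it contributes $Q[S\setminus v]$. For a general set $A$ with sink $v$, the factors of the c-components not containing $v$ are free of $x_v$, so (Q3) follows.

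Finally, $\Pi_S$ annihilates $Q[S\setminus N]$ for $N\neq\emptyset$. Hence $\Pi_SQ[S]=\eta_S$. □

## A.2 Proof of Lemma 2

Fix a topological order, and let $A^{\le v}$ be the part of $A$ up to and including $v$. By (Q3), $Q[A^{\le v}]$ is a marginal of $Q[A]$. Suppose that $Q[A]$ is positive and that $S$ is a c-component of $A$. By (Q2), the following product telescopes, which gives the formula of Tian and Pearl [2002]:
$$Q[S]=\prod_{v\in S}\frac{Q[A^{\le v}]}{E_vQ[A^{\le v}]} .$$

For each $S\in\mathcal I$, fix one derivation of $S$ from some $V\setminus Z_i$. Define $\Theta_S$ by applying the corresponding marginalizations and this formula to the $i$th input, and then applying $\Pi_S$. Every bounded $\eta\in\mathcal H$ extends to a system by Lemma 1. So $\Theta(F(\eta))=\eta$ whenever $F(\eta)$ is bounded below by a positive constant.

If the inputs take values in $[1/(2B),2B]$, all functions before the final projection take values in $[1/C,C]$. The derivative of $\Theta$ is therefore a finite sum of compositions of operators $E_v$ and multiplications by bounded functions. It is bounded on $L^2$ and on $L^\infty$. The Lipschitz bound follows because this set of inputs is convex.

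The chain rule gives $L_\eta F'(\eta)h=h$ for bounded $h\in\mathcal H$. Such $h$ are dense in $\mathcal H$. □

## A.3 Proof of Lemma 3

By Lemmas 1 and 2, $\|h\|_2/C\le\|F'(\eta)h\|_2\le C\|h\|_2$. The self-adjoint operator $\mathsf I_\eta$ therefore has spectrum in $[1/C,C]$. Equation (1) follows from the definition of $\phi_\eta$.

By (Q3), $\int F_i(\eta)=1$ identically. Hence $\int F_i'(\eta)h=0$, which gives $\langle\phi_{\eta,i},p_i\rangle=0$. Every operator in the definition of $\phi_\eta$ is bounded on $L^2$, and is Lipschitz in $\eta$ with respect to the supremum norm. This gives the two norm bounds.

It remains to identify the tangent space. Smooth $h$ are dense in $\mathcal H$. For such $h$ and small $t$, the coordinates $\eta+th$ define a member of the model, because the inequalities in Assumption 1 are strict. The score of this path is $(F_i'(\eta)h/p_i)_i$.

Conversely, consider any path in the model that is differentiable in quadratic mean. Its densities are uniformly bounded above and below, so they are differentiable in $L^2$. Marginals, products and quotients of such paths are again differentiable in $L^2$. Thus $\eta_t=\Theta(p_t)$ has a derivative $h\in\mathcal H$. The score is $(F_i'(\eta)h/p_i)_i$, and the derivative of $\psi$ is $\langle g,F_D'(\eta)h\rangle$.

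By (1), $\phi_\eta$ is a gradient. It lies in the tangent space, so it is the efficient influence function. □

## A.4 Proof of Lemma 4

Let $r=|\mathcal F|\le|V|$.

**Bias.** By (4), $\|\Delta_j\delta_S\|_\infty\le Cn^{\alpha\ell}2^{-js_S}$, and
$$\prod_S\delta_S=\sum_{\mathbf j\ge0}\prod_S\Delta_{j_S}\delta_S$$
with uniform absolute convergence. We claim that every $\mathbf j\notin\mathcal J_{\mathcal F}$ satisfies
$$\sum_Ss_Sj_S>(\tfrac12+2\epsilon)\log_2n. \tag{A.2}$$
This is clear if some $j_S>J$. Otherwise (3) fails for some $\mathcal F'$ of size $q\ge2$. By (2),
$$\begin{aligned}(1-2\epsilon)(q-1)\log_2n&<2(1-8\epsilon)\sum_{\{S,T\}\subseteq\mathcal F'}(s_Sj_S+s_Tj_T)\\&=2(1-8\epsilon)(q-1)\sum_{S\in\mathcal F'}s_Sj_S .\end{aligned}$$
Since $(1+4\epsilon)(1-8\epsilon)\le1-2\epsilon$, (A.2) follows.

For each integer $t\geq 1$, at most $Ct^r$ indices have $\sum_Ss_Sj_S\in[t,t+1)$. Also $\alpha\ell r\le\epsilon$. The discarded terms therefore sum to $\lessapprox n^{\epsilon}n^{-1/2-2\epsilon}\le n^{-1/2-\kappa}$.

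There are at most $(J+1)^r$ retained terms. By independence, each has mean $\prod_S\Delta_{j_S}\mathbb E\xi_S$. This differs from $\prod_S\Delta_{j_S}\delta_S$ by at most $Cn^{-\kappa}b$. The bias bound follows.

**Variance.** Fix $f$ with $\|f\|_2\le1$, and put $\zeta_S=\xi_S-\mathbb E\xi_S$. After centering, $\langle f,\bigodot_S\xi_S\rangle$ is a sum of $O((\log n)^r)$ terms of the form
$$\Big\langle w,\prod_{S\in\mathcal F'}\Delta_{j_S}\zeta_S\Big\rangle,\qquad w=f\prod_{S\in\mathcal F\setminus\mathcal F'}\Delta_{j_S}\mathbb E\xi_S . \tag{A.3}$$
Here $\mathbf j\in\mathcal J_{\mathcal F}$, $q=|\mathcal F'|\ge1$, and $\|w\|_2\le Cn^{-\kappa(r-q)}$.

Let $\Delta^S(z,x^S)$ be the kernel of $\Delta_{j_S}$ on functions of $x_{pa(S)}$. Then (A.3) equals $\langle\Phi,\bigotimes_{S\in\mathcal F'}\zeta_S\rangle$, where
$$\Phi\big((x^S)_{S\in\mathcal F'}\big)=\int w(z)\prod_{S\in\mathcal F'}\Delta^S(z,x^S)\,dz .$$
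The $\zeta_S$ are independent and centered. The covariance operator of their tensor product is thus the tensor product of their covariance operators. So the second moment of (A.3) is at most $Cn^{-q}\|\Phi\|_2^2$.

Put $\Lambda_j(z,x)=2^j\mathbb 1\{|z-x|\le2^{1-j}\}$. Then $|\Delta^S(z,x^S)|\le C\prod_o\Lambda_{j_S}(z_o,x_o^S)$, where $o$ ranges over the continuous scalar coordinates of $pa(S)$. In particular $\int|\Delta^S(z,x^S)|\,dx^S\le C$. By Cauchy–Schwarz,
$$\|\Phi\|_2^2\le C\|w\|_2^2\ \sup_{(x^S)}\int\prod_{S\in\mathcal F'}|\Delta^S(z,x^S)|\,dz .$$

We bound the last integral one coordinate at a time. Among the sets that involve coordinate $o$, integrate the factor $\Lambda_{j_S}$ with the largest $j_S$, and bound each other factor by $2^{j_T}$. Each such exponent $j_T$ equals $\min(j_S,j_T)$ for a different pair $\{S,T\}$ sharing $o$. By (3), the supremum is therefore at most
$$C\,2^{\sum_{\{S,T\}\subseteq\mathcal F'}d(S,T)\min(j_S,j_T)}\le Cn^{(1-2\epsilon)(q-1)} .$$
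So the second moment of (A.3) is at most $Cn^{-1-2\kappa(r-q)-2\epsilon(q-1)}$. This is at most $Cn^{-1-2\kappa}$, because $r\ge2$ and $\kappa\le\epsilon$. The triangle inequality completes the proof. □

## A.5 Proof of Proposition 1

Each histogram has $N\le Cn^{\epsilon}\le Cn^{1/16}$ cells. Its bias is at most $C2^{-j_0/\ell}\le Cn^{-\kappa}$, and its value on each cell has variance at most $CN/\sqrt n$. By Chebyshev's inequality and a union bound, its stochastic error exceeds $n^{-1/8}$ somewhere with probability at most $CN^2n^{-1/4}\to0$.

Outside this event, Lemma 2 gives $\|\delta\|_\infty\le Cn^{-\kappa}$, and the pilot is accepted for large $n$. The pilot is constant on the histogram cells, so $K_j\hat\eta_S=\hat\eta_S$ for $j\ge j_0$. Since $\|\eta_S\|_{C^{s_S}}\le C$, the second part of (4) holds for $j\ge j_0$. For $j<j_0$, it holds because $2^{js_S}\le n^{\alpha\ell}$.

Now condition on the pilot. The recursion has fixed depth, so every block has at least $n/C$ observations from each sample. Therefore
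$$\nu(\tilde p_i)\le Cn^{-1/2},\qquad\|\mathbb E\tilde p_i-p_i\|_\infty\le C2^{-J/\ell}\le C/n .$$
By (5) and Lemma 2,
$$\delta=L_{\hat\eta}\big(p_i-F_i(\hat\eta)-R_i(\delta)\big)_{i\in[m]} .$$

Let $b_t=\|\mathbb E\xi^t-\delta\|_\infty$. We have $b_0\le Cn^{-\kappa}$ and $\nu(\xi^0)=0$. Suppose that $b_t\le Cn^{-\kappa}$ and $\nu(\xi^t)\le Cn^{-1/2}$. Subtract the last display from (6). The weights in (5) are bounded, so Lemmas 2 and 4 give
$$b_{t+1}\lessapprox n^{-\kappa}b_t+n^{-1/2-\kappa},\qquad\nu(\xi^{t+1})\le Cn^{-1/2}.$$
No independence between $\tilde p_i$ and $\tilde R_i[\xi^t]$ is needed, because $\nu$ is a seminorm.

By induction, $b_{t^*}\lessapprox n^{-\kappa(t^*+1)}+n^{-1/2-\kappa}\lessapprox n^{-1/2-\kappa}$. One more application of Lemma 4 gives the bounds on $\tilde R_A$. □

## A.6 Proofs of Theorem 1 and Corollary 1

Apply (1) at $\hat\eta$ with $h=\delta$. Using (5) and $\langle\phi_{\hat\eta,i},F_i(\hat\eta)\rangle=0$, we obtain the identity
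$$\psi(Q)=\langle g,F_D(\hat\eta)+R_D(\delta)\rangle+\sum_i\langle\phi_{\hat\eta,i},\,p_i-R_i(\delta)\rangle .$$
Consequently,
$$\begin{aligned}\hat\psi_\ell-\psi(Q)={}&\sum_i\big(\mathbb P'_{n,i}\phi_{\hat\eta,i}-\langle\phi_{\hat\eta,i},p_i\rangle\big)\\&+\langle g,\tilde R_D-R_D(\delta)\rangle-\sum_i\langle\phi_{\hat\eta,i},\tilde R_i-R_i(\delta)\rangle .\end{aligned}$$
The functions $g$ and $\phi_{\hat\eta,i}$ are bounded in $L^2$. By Proposition 1, the second line has conditional root mean square $\lessapprox n^{-1/2-\kappa}$.

In the first line, replacing $\phi_{\hat\eta}$ by $\phi_\eta$ costs $O_P(n^{-1/2-\kappa})$ by Lemma 3. Replacing $\mathbb P'_{n,i}$ by $\mathbb P_{n,i}$ then costs $O_P(n^{-3/4})$. All bounds are uniform over $\mathcal Q_\ell$. This proves the first claim of Theorem 1.

Choose $n_2<n_3<\cdots$ with the following property. For $n\ge n_\ell$ and every $Q\in\mathcal Q_\ell$, the remainder of $\hat\psi_\ell$ in Definition 1 exceeds $n^{-1/2}/\ell$ in absolute value with probability at most $1/\ell$. Put $\ell_n=\ell$ for $n_\ell\le n<n_{\ell+1}$. The classes $\mathcal Q_\ell$ increase, and $\phi_Q$ does not depend on $\ell$. This proves the second claim.

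For Corollary 1, take $\ell$ such that the model lies in $\mathcal Q_\ell$, and set
$$\tilde Q=F_D(\hat\eta)+F_D'(\hat\eta)\xi^{t^*}+\tilde R_D .$$
By Proposition 1, conditionally on the pilot, $\|\mathbb E\tilde Q-Q[D]\|_\infty=o(n^{-1/2})$ and $\nu(\tilde Q)\le Cn^{-1/2}$. Pair $\tilde Q$ with $g_0(y)K_j(x,\cdot)$, where the kernel acts on the treatment coordinates. This function has $L^2$ norm at most $C2^{jd_X/2}$. The dose-response function is $s_D$-smooth, so the error is $O_P(2^{-js_D}+2^{jd_X/2}n^{-1/2})$. Take $2^j\asymp n^{1/(2s_D+d_X)}$. □

## A.7 Auxiliary Results for the Lower Bounds

We use random bumps, as in Birgé and Massart [1995] and Robins et al. [2009]. Random shifts make their second moment constant.

Identify $[0,1]$ with the circle and each finite domain with a cyclic group. A *wave* is a real-valued finite linear combination of characters of the product group. For each variable $w$, fix a wave $\sigma_w$ of $x_w$ with $E_w\sigma_w=0$ and $E_w\sigma_w^2=1$.

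**Lemma S.1 (Random field).** *Let $O$ be a set of $d\ge1$ continuous scalar coordinates, and fix an integer $M$. For every large integer $k$, there is a random smooth function $\lambda$ of $x_O$ with these properties:*

- (a) *$\|\lambda\|_\infty\le C$ and $\|\lambda\|_{C^s}\le C_sk^s$ for every $s>0$.*
- (b) *$-\lambda$ has the same law as $\lambda$, and $\mathbb E\lambda(x)^2=1$ for all $x$.*
- (c) *$\int\lambda f\,dx_o=0$ for every $o\in O$ and every wave $f$ with frequencies at most $M$.*
- (d) *The restrictions of $\lambda$ to sets more than $2/k$ apart, in periodic supremum distance on $x_O$, are independent.*

***Proof.*** Fix a nonzero $\varphi\in C_c^\infty(0,1)$. Let $\varphi_k$ be $\partial\prod_{q=1}^M(\partial^2+(2\pi q/k)^2)\varphi$, normalized in $L^2$. As $k\to\infty$, it converges with all its derivatives to a multiple of $\varphi^{(2M+1)}$. Define
$$\lambda(x)=\sum_{z\in\{0,\dots,k-1\}^O}\rho_z\prod_{o\in O}\varphi_k\big((kx_o-z_o-t_{z,o})\bmod k\big).$$
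Here the $\rho_z$ are uniform signs, the $t_{z,o}$ are uniform on $[0,1]$, and all are independent.

Term $z$ is supported in a fixed periodic cube of side $2/k$, and these cubes have bounded overlap. This gives (a) and (d). Averaging over the signs and shifts gives (b). Integration by parts shows that $\varphi_k$ is orthogonal to $y\mapsto e^{2\pi\mathrm iqy/k}$ for $|q|\le M$, which gives (c). □

By (d), the integral of a bounded function of $x$ and $\lambda(x)$ has variance $O(k^{-d})$. The same holds with finitely many independent copies of $\lambda$.

**Lemma S.2 (Indistinguishability).** *Let $\lambda_1,\dots,\lambda_R$ be independent copies of $\lambda$, let $0<a,a'\le1$, and put $\tau=aa'$. Suppose that $p_i^\pm(x)$ is a fixed polynomial, with bounded coefficients depending on $x$, in the quantities $a\lambda_r(x)$, $\pm a'\lambda_r(x)$ and $\pm\tau$. Suppose that it is always a probability density with values in $[1/B,B]$. Let $\mathbb P^\pm$ be the law of all the data, averaged over the fields. There is a constant $C_1$ such that, for $k^d\ge C_1n$,*
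$$\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\le Cn\tau^2 .$$
*If also $\mathbb Ep_i^+=\mathbb Ep_i^-$ for all $i$, then $\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\le Cn^2\tau^2k^{-d}$. The constants do not depend on $a$, $a'$ or $k$.*

***Proof.*** For $q$ points from any of the experiments, let $\mu^\pm=\mathbb E\prod_{l=1}^qp^\pm_{i_l}(x_l)$. This is a polynomial in $(a,\pm a')$ whose coefficients have absolute sum at most $C^q$. By (b), only monomials of even total degree occur. A monomial that is odd in $a'$ is therefore also odd in $a$. Hence
$$|\mu^+-\mu^-|\le C^q\tau,\qquad B^{-q}\le\mu^\pm\le B^q .$$

Order the $mn$ observations. Link two points if they are within distance $2/k$. For a candidate value $x$ of the next observation, let $q(x)$ be the size of its connected cluster among $x$ and the earlier observations.

By (d), the predictive density at $x$ is the ratio of $\mu^\pm$ for this cluster to $\mu^\pm$ for the cluster without $x$. So the two predictive densities differ at $x$ by at most $C^{q(x)}\tau$. Under the additional hypothesis, they agree when $q(x)=1$. Both are at least $1/B$.

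Given the fields, the observations are independent with densities at most $B$. Counting trees on $x$ and $q-1$ observations by Cayley's formula gives, for $q\ge2$,
$$\mathbb P^+(q(x)\ge q)\le\binom{mn}{q-1}q^{q-2}(Ck^{-d})^{q-1}\le(C'nk^{-d})^{q-1}.$$
Bound each conditional Kullback–Leibler divergence by the $\chi^2$ divergence, and sum the resulting geometric series in $q$. For large $C_1$, each expected conditional divergence is at most $C\tau^2$. Under the additional hypothesis, it is at most $C\tau^2nk^{-d}$. The chain rule completes the proof. □

## A.8 Proof of Theorem 2

**Construction.** Let $O$ be the set of continuous scalar coordinates of $pa(S)\cap pa(T)$, and let $d=|O|$. Put $\chi_S=\prod_{w\in S}\sigma_w$, define $\chi_T$ likewise, and let $g=\chi_S\chi_T$. Take $M$ at least as large as their frequencies. For a small constant $c>0$, set
$$k=\lceil(C_1n)^{1/d}\rceil,\qquad a=ck^{-s_S},\qquad a'=ck^{s_S-d/2}\le ck^{-s_T}.$$
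Then $\tau=aa'=c^2k^{-d/2}\asymp n^{-1/2}$. Define
$$Q^\pm[A]=\big(1+a\lambda\chi_S\mathbb 1\{S\subseteq A\}\big)\big(1\pm a'\lambda\chi_T\mathbb 1\{T\subseteq A\}\big).$$

Condition (Q1) is clear. Condition (Q2) holds because a c-connected subset of $A$ lies in one c-component of $A$.

For (Q3), let $w$ be a sink of $A$. The perturbation of $S$ depends on $x_w$ only if $w\in S\subseteq A$. In that case the factor for $T$ is free of $x_w$, and $E_w(\lambda\chi_S)=0$. The last equality follows from (c) if $x_w$ has coordinates in $O$, and from $E_w\sigma_w=0$ otherwise. The argument for $T$ is the same.

By (a), $Q^\pm\in\mathcal Q(\mathbf s,B)$ for small $c$. Lemma S.2 gives $\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\le Cc^4$. By Pinsker's inequality, the total variation distance is at most $1/2$ for small $c$.

**Contradiction.** Since $\int g=0$,
$$\Psi(Q):=\langle g,Q[S\cup T]\rangle-\langle g,Q[S]\rangle-\langle g,Q[T]\rangle=\big\langle g,(Q[S]-1)(Q[T]-1)\big\rangle .$$
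At $Q^\pm$, the gradient of $\Psi$ in $\mathcal H$ has norm $O(a+a')=o(1)$. By Lemma 3, so does the corresponding combination of the three efficient influence functions.

Suppose that all three effects had uniformly efficient estimators. Their combination $\hat\Psi$ would satisfy $\hat\Psi-\Psi(Q^\pm)=o_P(n^{-1/2})$, uniformly over realizations of $\lambda$. However,
$$\Psi(Q^\pm)=\pm\tau\int\lambda^2\chi_S^2\chi_T^2 ,$$
and the integral has mean $1$ and variance $O(k^{-d})$. The sign of $\hat\Psi$ would thus distinguish $\mathbb P^+$ from $\mathbb P^-$ with error tending to zero. This contradicts the total variation bound.

**Realization by SCMs.** Under the additional hypothesis, run the same argument with $O$ equal to the continuous scalar coordinates of $pa(u)\cap pa(v)$. We use a parity construction in the spirit of Shpitser and Pearl [2006] and Evans [2018].

Put independent uniform signs on the edges of a bidirected spanning tree of $S$. Let $\rho_w$ be the product of the signs at $w$. For $N\subseteq S$, the mean of $\prod_{w\in N}\rho_w$ is $1$ if $N\in\{\emptyset,S\}$ and $0$ otherwise. For a small constant $\theta>0$, set
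$$f_w=1+\theta\rho_w\sigma_w\quad(w\in S\setminus u),\qquad f_u=1+\theta^{1-|S|}a\rho_u\lambda\sigma_u .$$
Treat $T$ and $v$ in the same way, with $\pm a'$ in place of $a$, and put $f_w=1$ for all other $w$. For large $n$ these are positive conditional densities. They generate $Q^\pm$. □

## A.9 Proof of Theorem 3

Let $G'$ be $G$ with the edge $u\leftrightarrow v$ added, and let $\mathcal I'$ be the corresponding family for $G'$. Some c-component $D'$ of $G'(D)$ is not in $\mathcal I'$. We first construct a perturbation in $G'$ that changes the effect and leaves the data unchanged. We then simulate the extra edge in $G$.

**Step 1: a perturbation that reaches the outcome.** For each $w\in D\setminus Y$, choose a child $\mathrm{ch}(w)\in D$. For $w\in D$, put
$$b_w=\sigma_w\prod_{w':\,\mathrm{ch}(w')=w}\sigma_{w'} .$$
Let $f_w=1+\theta b_w$ for $w\in D\setminus D'$, and $f_w=1$ for all other $w$. Write $f[A]=\prod_{w\in A}f_w$. Put $\zeta_{D'}=\prod_{w\in D'}b_w$, which lies in $\mathcal H_{D'}$. Take $g=\prod_{w\in Y}\sigma_w$.

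The number $c_0:=\langle g,\zeta_{D'}f[D\setminus D']\rangle$ is a polynomial in $\theta$. Its coefficient of $\theta^{|D\setminus D'|}$ is $\int\prod_{w\in D}\sigma_w^2=1$. So we can fix an arbitrarily small $\theta$ with $c_0\ne0$.

For a single outcome and $g=\pi g_0$, that coefficient is $\langle g_0,\sigma_Y\rangle$. Since $g_0$ is not constant, we can choose $\sigma_Y$ to make it nonzero.

**Step 2: cancelling it in the data.** Let $\mathcal T$ consist of $D'$ and all members of $\mathcal I'$ that contain $D'$. For $T\in\mathcal T\setminus\{D'\}$ and for $A\subseteq V$, define
$$\zeta_T=-\sum_{T'\in\mathcal T,\ T'\subsetneq T}\zeta_{T'}f[T\setminus T'],\qquad\Gamma[A]=\sum_{T\in\mathcal T,\ T\subseteq A}\zeta_Tf[A\setminus T].$$
If $D'\not\subseteq A$, then $\Gamma[A]=0$. Otherwise, let $T_0$ be the c-component of $G'(A)$ containing $D'$. Every set in the sum lies in $T_0$, so $\Gamma[A]=\Gamma[T_0]f[A\setminus T_0]$. If $T_0\in\mathcal I'$, then $T_0\ne D'$, and $\Gamma[T_0]=0$ by construction. Hence
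$$\Gamma[A]=0\ \text{ if $A$ is identified in }G',\qquad\Gamma[D]=\zeta_{D'}f[D\setminus D']. \tag{A.4}$$

Next we show by induction that $\zeta_T\in\mathcal H_T$. Clearly $\zeta_T$ depends only on $x_{pa(T)}$. Let $T\ne D'$ and $w\in\mathrm{sk}(T)$. The operator $E_w$ annihilates the terms of $\zeta_T$ with $w\in T'$, and it removes the factor $f_w$ from the other terms. So $E_w\zeta_T=-\Gamma[T\setminus w]$, which is zero by (A.4).

**Step 3: factoring into local terms.** Each $\zeta_T$ is a wave in $\mathcal H_T$. It is therefore a finite combination of characters of $x_{pa(T)}$ that are nontrivial at every sink of $T$.

Such a character is a product, over $w\in T$, of characters of $x_{pa(w)}$ that are nontrivial in $x_w$. To see this, assign the factor of each variable outside $T$ to one of its children in $T$. Keep each nontrivial factor of $w\in T$ at $w$. If the factor of $w\in T$ is trivial, then $w$ has a child in $T$. In that case, give a nontrivial character of $x_w$ to $w$ and its conjugate to the child.

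Expanding into real and imaginary parts, we obtain a finite representation
$$\Gamma[A]=\sum_{r:\,T_r\subseteq A}f[A\setminus T_r]\prod_{w\in T_r}e_{w,r}.$$
Here $T_r\in\mathcal T$, and each $e_{w,r}$ is a wave of $x_{pa(w)}$ with $E_we_{w,r}=0$.

**Step 4: SCMs on $G$.** Let $O$ be the set of continuous scalar coordinates of $pa(u)\cap pa(v)$. Take independent fields $\lambda_r$, with $M$ at least as large as all frequencies of the $e_{w,r}$. Set
$$k=\lceil n^{2/(2\beta+d)}\rceil,\qquad a=ck^{-s_u},\qquad a'=ck^{-s_v},\qquad\tau=aa'=c^2k^{-\beta}.$$

For each $r$, choose a bidirected spanning tree of $T_r$ in $G'$. Put a new independent uniform sign on each of its edges that belongs to $G$. Let $\rho_{w,r}$ be the product of these signs at $w$. Define multipliers $\gamma_{w,r}$ as follows:

- If the tree uses $u\leftrightarrow v$, put $\gamma_{u,r}=a\lambda_r$ and $\gamma_{v,r}=\pm a'\lambda_r$.
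- If it does not, put $\gamma_{w,r}=\pm\tau$ for one $w\in T_r$.
- Put all remaining $\gamma_{w,r}$ equal to $1$.

Define
$$f_w^\pm=f_w+\sum_{r:\,w\in T_r}\rho_{w,r}\,\gamma_{w,r}\,e_{w,r}.$$
By (c) and $E_we_{w,r}=0$, we have $E_wf_w^\pm=1$.

Rescale the $e_{w,r}$, keeping their product fixed for each $r$, so that they are small wherever $\gamma_{w,r}=1$. Choosing $\theta$, this rescaling and then $c$ makes every $\|f_w^\pm-1\|_{C^{s_w}}$ as small as we wish, uniformly in $n$. So each realization of the fields defines an SCM on $G$, with the edge signs as its latent variables. Its system $Q^\pm$ lies in $\mathcal Q^{\mathrm{SCM}}(\mathbf s,B)$.

**Step 5: the testing bound.** Fix $x$, expand $\prod_{w\in A}f_w^\pm$, and average over the signs and the fields. By (b), $\lambda_r(x)$ acts as one more independent edge variable with mean zero and variance one. A term therefore survives only if every index $r$ that it uses is used at all vertices of $T_r$. All the sets $T_r$ contain $D'$, so at most one index can be used. Hence
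$$\mathbb EQ^\pm[A]=f[A]\pm\tau\Gamma[A].$$

Each $V\setminus Z_i$ is identified in $G'$. By (A.4),
$$\mathbb Ep_i^+=\mathbb Ep_i^-,\qquad\mathbb E\psi(Q^\pm)=\langle g,f[D]\rangle\pm c_0\tau .$$
Since $\beta<d/2$, the variance of $\psi(Q^\pm)$ is $O(k^{-d})=o(\tau^2)$, and $k^d/n\to\infty$. Lemma S.2 gives
$$\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\le Cc^4n^2k^{-2\beta-d}\le Cc^4 .$$
For small $c$, the two error probabilities of any test thus sum to at least $1/2$.

Apply this to the test that compares $\hat\psi$ with $\langle g,f[D]\rangle$. Under one of the two priors, $|\hat\psi-\psi|\ge|c_0|\tau/2$ with probability at least $1/4-o(1)$. Since $\tau\asymp n^{-2\beta/(2\beta+d)}$, the theorem follows. □

# B Discussion

## B.1 All Effects versus a Single Effect

Corollary 2 concerns the whole set of g-identifiable effects, and a particular effect may need less. For example, the back-door average treatment effect requires no smoothness of the covariate density [Liu et al., 2017], whereas other effects in the same graph do.

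With common smoothness, Theorems 1 and 3 locate the root-$n$ threshold of a prescribed effect whenever confounding some pair with $d(u,v)=\omega$ destroys its identifiability. We do not determine that threshold for every effect. Nor do we decide whether an inefficient root-$n$ estimator exists at $s=\omega/4$.

## B.2 c-Factor Systems versus Structural Causal Models

Like the nested Markov model, $\mathcal Q(\mathbf s,B)$ omits the inequality constraints implied by latent variables. These may matter when an overlap is spread over several mechanisms.

Consider observational data on the napkin graph $W\to Z\to X\to Y$, $W\leftrightarrow X$, $W\leftrightarrow Y$, with binary $X$. Here $\omega=d_W+d_Z$, so the exact condition in $\mathcal Q$ is $s>(d_W+d_Z)/4$. Within $\mathcal Q^{\mathrm{SCM}}$, Theorem 2 proves impossibility only for $s\le\max(d_W,d_Z)/4$. The range between these values is open for that subclass.

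## B.3 Finite Samples

The graph, the dimensions and the number of experiments are fixed throughout. The estimator splits the data into many blocks, and its constants can be very large near the threshold. Theorem 1 establishes what is asymptotically attainable, and we make no claim about performance at moderate sample sizes.
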